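# Alternating Clustering and Classification Takes Exponential Time with Two Clusters and Nine Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Clustering and Classification (ACC) divides the positive class into $L$ clusters and separates each from the negative class by a sparse linear Support Vector Machine (SVM). A constraint in its re-clustering step guarantees convergence. We ask whether ACC, like $k$-means, converges in polynomial time when both $L$ and the number of features $D$ are fixed. It does not, because this constraint lets the cluster assignment act as a memory. For every $L\ge2$, every $D\ge9$, every nonempty set of clustering features and all regularization parameters, ACC can take $2^{\Omega(N)}$ iterations on $N$ samples, with high probability over its random initialization. The order of the exponent is optimal. Predicting the objective value at which ACC stops is PSPACE-complete, and approximating it within a factor $N^{1-\epsilon}$ is PSPACE-hard. In the same setting, the problem that ACC is meant to solve has an exact polynomial-time algorithm.

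## 1 Introduction

Patients are hospitalized for different reasons, and a predictor is easier to interpret when it treats these reasons separately. With this motivation, Dai et al. [1] formulated a joint problem that clusters the positive samples and trains one sparse classifier per cluster. The problem is a mixed integer program, so they proposed a heuristic, ACC, which alternates between training and re-clustering. They showed that it converges, without bounding the number of iterations.

Interpretability favors few clusters and few features, and in this regime alternating methods are usually fast for a simple reason. The current models determine the next partition, and a fixed number of models in a fixed dimension induce only polynomially many partitions. This is why $k$-means is polynomial when $k$ and the dimension are both fixed.

ACC has an unusual re-clustering rule. A subset of "diagnostic" features proposes a cluster for each sample. An extra constraint, which we call the *guard*, vetoes the move if the sample's full score would drop. The guard is there to ensure convergence, but it has a side effect. A vetoed sample stays where it was, so the partition depends on the history of the run. Does this dependence matter for the running time?

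We show that it matters as much as it possibly can. With two clusters and nine features, ACC can read and write individual cluster memberships, and can thereby carry out any polynomial-space computation. It does so from almost every initial assignment.

Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 states our results and proves the upper bounds. The lower bounds are proved in two stages: Sec. 5 represents programs by linear functions of nine variables, and Sec. 6 builds data sets on which SVM training produces those functions. We conclude in Sec. 7.

## 2 Related work

ACC is developed further in [2], which also gives an explicit integer programming formulation. The closest lower bounds concern $k$-means. Arthur and Vassilvitskii [3] proved a bound of $2^{\Omega(\sqrt N)}$ iterations and extended it to random initial centers. Vattani [4] obtained $2^{\Omega(N)}$ in the plane, and Manthey and van Rhijn [5] obtained $2^{\Omega(N)}$ on the line for the Hartigan–Wong method. Roughgarden and Wang [6] showed that computing the output of $k$-means is PSPACE-complete. All these constructions use a growing number of clusters.

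Other results use a growing dimension. These include the PLS-hardness of Hartigan–Wong local search with two clusters [7] and the exponentially long SVM regularization paths of [8]. For $k$-means, one of the two parameters has to grow, by the partition count of Inaba et al. [9]. We know of no earlier superpolynomial lower bound for an alternating clustering method with both parameters fixed.

Two of our tools are borrowed. Making a monotone algorithm simulate a long computation goes back to the theory of local search [10], and Fearnley and Savani [11] drive such a simulation with an exponential clock for the simplex method. Singling out two points of a moment curve by a quartic polynomial is the classical proof that cyclic polytopes are neighborly [12]. The new difficulty is that our classifiers see the whole memory only through a sum of vectors in a fixed dimension.

## 3 Problem definition

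The data are positive samples $\mathbf x_i^+\in\mathbb Q^D$, $i=1,\dots,N^+$, and negative samples $\mathbf x_j^-\in\mathbb Q^D$, $j=1,\dots,N^-$. Let $N=N^++N^-$. A prime denotes transpose. For a classifier $f(\mathbf x)=\mathbf x'\boldsymbol\beta+\beta_0$ and a set $S$ of positive samples, let

$$F_S(f)=\tfrac12\|\boldsymbol\beta\|^2+\lambda^+\sum_{i\in S}\big(1-f(\mathbf x_i^+)\big)_++\lambda^-\sum_{j=1}^{N^-}\big(1+f(\mathbf x_j^-)\big)_+ .$$

With its slack variables eliminated, the joint problem of [1] is

$$\min\ \sum_{l=1}^L F_{S_l}(f^l)\qquad\text{s.t. }\ \|\boldsymbol\beta^l\|_1\le T^l,\ \forall l, \tag{1}$$

over classifiers $f^l$ and assignments $l(i)$, where $S_l=\{i:l(i)=l\}$.

An iteration of ACC has two steps. The *classification step* solves (1) for the current assignment. We call the resulting objective $O=\sum_l O^l$ the *value* of the iteration. The *re-clustering step* uses a set $\mathcal C\subseteq\{1,\dots,D\}$ of features. It computes the projections $a_i^l=(\mathbf x_{i,\mathcal C}^{+})'\boldsymbol\beta^l_{\mathcal C}$ and moves sample $i$ to $l^*=\arg\max_l a_i^l$, provided that it passes the guard

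$$f^{l^*}(\mathbf x_i^+)\ge f^{l(i)}(\mathbf x_i^+). \tag{2}$$

By (2), the value never increases. ACC stops when no sample moves or the value fails to decrease. Its *final value* is the value of its last iteration. *Random initialization* assigns the samples independently and uniformly.

A sample stays in its cluster if that cluster attains the maximum projection. Other ties, and non-unique intercepts, are resolved by any fixed polynomial-time rule. One could also read the rule in [1] as maximizing $a_i^l$ over the clusters that satisfy (2). Our proofs apply to both readings.

Throughout, $L$, $D$, $\mathcal C$ and the positive rationals $\lambda^\pm,T^l$ are fixed, and implied constants may depend on them. A data set has *precision* $b$ if its coordinates are integer multiples of $2^{-b}$ of absolute value at most $2^b$.

## 4 Running time of alternating clustering and classification

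We begin with upper bounds. Parts (a) and (b) below follow the counting argument of [9] and serve as a baseline.

**Theorem 4.1** *(a) Problem (1) can be solved exactly in polynomial time.*

*(b) If re-clustering instead sends each sample to the least $l$ maximizing $f^l(\mathbf x_i^+)$, the process stops within $N^{O(1)}$ iterations.*

*(c) On data of precision $b$, ACC stops within $\min\{L^{N^+}+1,\,(N2^b)^{O(1)}\}$ iterations.*

*Proof.* Call an assignment *affine* if the rule in (b) produces it from some classifiers. It is determined by a face of the arrangement of the hyperplanes $f^l(\mathbf x_i^+)=f^{m}(\mathbf x_i^+)$ in the parameter space $\mathbb R^{L(D+1)}$. There are $O(N^{L(D+1)})$ faces. They can be listed by inserting the hyperplanes one at a time and testing sign vectors by linear programming. The hinge loss is non-increasing, so some optimal assignment is affine. For a given assignment, (1) is a convex quadratic program, which can be solved exactly in polynomial time [13]. This proves (a).

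No assignment recurs while the value decreases. This proves (b) and the first bound in (c).

For the second bound, fix a cluster $S$. Consider the arrangement in $\mathbb R^{D+1}$ of the hyperplanes $f(\mathbf x_i^+)=1$, the hyperplanes $f(\mathbf x_j^-)=-1$, and the facet hyperplanes of the $\ell_1$-constraint. An optimal classifier lies in the relative interior of some face, on which $F_S$ equals a convex quadratic. It therefore minimizes that quadratic on the affine hull of the face, which is cut out by at most $D+1$ of the hyperplanes.

The Lagrange conditions form a linear system of bounded size. After scaling, its coefficients are integers of magnitude $(N2^b)^{O(1)}$, and the quadratic equals $O^l$ at every solution. By Cramer's rule, $O^l$ is rational with denominator $(N2^b)^{O(1)}$. Hence distinct values of $O$ differ by at least $(N2^b)^{-O(1)}$. Comparison with the classifiers $f^l\equiv-1$ gives

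$$0\le O\le2\lambda^+N^+, \tag{3}$$

and the bound follows. ∎

Our first main result shows that (c) cannot be improved to a bound like (b).

**Theorem 4.2** *Let $L\ge2$, $D\ge9$ and $\mathcal C\ne\emptyset$, and fix $R>1$. For every $n$ there is a data set with $O(n)$ samples and precision $O(n)$ on which, with probability at least $1-2^{-n}$ under random initialization, ACC performs more than $2^n$ iterations and its value in each of the first $2^n$ is at least $R$ times its final value.*

By Thms. 4.1(c) and 4.2, the worst-case number of iterations on at most $N$ samples of precision $b\ge\log_2N$ is

$$2^{\Theta(\min\{N,\,b\})}.$$

The factor $R$ shows that stopping early is not a remedy. The theorem also covers $\mathcal C=\{1,\dots,D\}$, where $a_i^l$ differs from the score used in Thm. 4.1(b) only by the intercept.

The second main result says that the outcome of the run is also hard to obtain by any other method.

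**Theorem 4.3** *Let $L\ge2$, $D\ge9$ and $\mathcal C\ne\emptyset$. Given a data set, an initial assignment and a threshold, deciding whether the final value of ACC is at most the threshold is PSPACE-complete. For every fixed $\epsilon\in(0,1)$, approximating the final value within a factor $N^{1-\epsilon}$ is PSPACE-hard. The same hardness holds for the expected final value under random initialization.*

Here, to approximate $O$ within a factor $\alpha$ is to output a number in $[O,\alpha O]$.

## 5 Programs in nine dimensions

In our data sets, one cluster is *active*. Certain positive samples serve as *switches*, and a switch is *on* when it belongs to the active cluster. The active classifier will depend only on the sum of the samples in its cluster. We encode 0 and 1 by sets of switches that have equal sums in the first eight coordinates. These coordinates then identify the current instruction, whatever the memory contains. The ninth coordinate carries a counter that keeps the objective decreasing.

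A *program* acts on $k$ Boolean variables. Variable $j\in\{0,\dots,k-1\}$ is stored in the four *memory switches* $4j,\dots,4j+3$. It holds 0 when exactly $4j$ and $4j+2$ are on, and it holds 1 when exactly $4j+1$ and $4j+3$ are on. The instructions are $\mathsf{on}(t)$, $\mathsf{off}(t)$, $\mathsf{test}(t)$, $\mathsf{accept}$ and $\mathsf{reject}$. The instruction $\mathsf{test}(t)$ is executed when exactly one of $t,t+1$ is on. It turns that switch off and branches accordingly.

A *block* on variable $j$ has seven instructions. It begins with $\mathsf{test}(4j)$, whose branches for the values 0 and 1 continue with $\mathsf{off}(4j+2)$ and $\mathsf{off}(4j+3)$, respectively. We call these two instructions *twins*. Each twin is followed by two $\mathsf{on}$ instructions that write a prescribed value. Thus a block reads a variable, overwrites it, and leaves by one of two exits.

A program starts with all switches off and initializes its variables by $2k$ $\mathsf{on}$ instructions. It then enters a flow chart of blocks. Every exit leads to the beginning of a block, to $\mathsf{accept}$ or to $\mathsf{reject}$.

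Variables $0,\dots,n-1$ form a counter. An *increment* is a chain of $n$ blocks on these variables, entered only at the first. If the block on variable $j$ reads 0, it writes 1 and leaves the increment. If it reads 1, it writes 0 and passes to the next block, or to $\mathsf{accept}$ when $j=n-1$. A program is *clocked* if every block on a counter variable belongs to an increment and every cycle of the flow chart meets an increment.

We record the current instruction by further switches. Label the instructions $2,4,6,\dots$, giving twins a common label and otherwise using distinct labels. For each label we create a switch, called a *token*. Control passes by turning on the next token and then turning off the current one.

This gives a directed graph with node set $V$. Each node $v$ has a sign $\rho_v$, a set $Q_v$ of tokens that are on, and a set $J_v$ of *designated* switches. An *add node* ($\rho_v=1$) turns its designated switches on, and a *remove node* ($\rho_v=-1$) turns them off. The nodes are as follows.

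- A non-halting instruction with label $s_1$, whose successors have label $s_2$, has an add node with token set $\{s_1\}$. It designates token $s_2$, and also switch $t$ if the instruction is $\mathsf{on}(t)$. Its only arc leads to the remove node of the same instruction.
- That remove node has token set $\{s_1,s_2\}$. It designates token $s_1$, together with $t$ for $\mathsf{off}(t)$, or with $t$ and $t+1$ for $\mathsf{test}(t)$. Its arcs lead to the add nodes of the successors.
- Each of $\mathsf{accept}$ and $\mathsf{reject}$ is a single add node with only its own token on. It has no designated switches and no outgoing arcs.
- An add node $\mathsf{start}$ has no token on. It designates the token of the first instruction and has an arc to that instruction's add node.

Distinct nodes have the same token set only if they are the add nodes of twins. Each arc $(v,w)$ determines the set $X_{vw}\subseteq J_v$ of switches that change along it. This set consists of one token and at most one memory switch.

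A switch outside $J_v$ is *locked* at $v$ if it is a memory switch, a token that is off at an add node, or a token that is on at a remove node. The locked switches are those we must prevent from changing. The other tokens outside $J_v$ are already in the position toward which $v$ moves switches.

We now place the switches in $\mathbb R^8=\mathbb R^3\times\mathbb R^5$. Let $\mathbf y_t=\omega_t(t^2,t,1)$, where $\omega_t=1,3,3,1$ for $t\equiv0,1,2,3\pmod 4$. Third differences of a quadratic vanish, so

$$\mathbf y_{4j}+\mathbf y_{4j+2}=\mathbf y_{4j+1}+\mathbf y_{4j+3}. \tag{4}$$

By (4), the sum of $\mathbf y_t$ over the memory switches that are on is the same whenever all variables hold values. Inside a block or the initialization, it is determined by the node. Denote its value at node $v$ by $\boldsymbol\delta_v$. Define

$$\mathbf a=(\mathbf 0;\,1,0,0,0,0),\qquad \mathbf c_s=(\mathbf 0;\,s^4-1,s^3,s^2,s,1).$$

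The vector $\bar{\mathbf x}_i$ of a switch $i$ is $(\mathbf y_t;\mathbf 0)$ for memory switch $t$, and $\mathbf c_s$ for token $s$. The *position* of node $v$ is

$$\mathbf P_v=\mathbf a+(\boldsymbol\delta_v;\mathbf 0)+\sum_{s\in Q_v}\mathbf c_s .$$

Along every arc,

$$\mathbf P_w=\mathbf P_v+\rho_v\sum_{i\in X_{vw}}\bar{\mathbf x}_i. \tag{5}$$

No token has label 0. We reserve the vector $\mathbf c_0$ for signaling acceptance.

**Lemma 5.1** *There are vectors $\mathbf u_v\in\mathbb Q^8$, $v\in V$, such that:*

*(a) $\mathbf u_v'\mathbf P_w=0$ if $w=v$ or $(v,w)$ is an arc, and $\mathbf u_v'\mathbf P_w\le-1$ otherwise;*

*(b) $\mathbf u_v'\bar{\mathbf x}_i=0$ if $i\in J_v$, and $\rho_v\mathbf u_v'\bar{\mathbf x}_i\le-1$ if $i$ is locked at $v$;*

*(c) $\mathbf u_v'\mathbf c_0=0$ if $v=\mathsf{accept}$, and $\mathbf u_v'\mathbf c_0\le-1$ otherwise;*

*(d) the first coordinate satisfies $\rho_vu_{v,1}\le-1$.*

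*Proof.* Identify $\mathbf u$ with a pair of polynomials $(p,U)$ of degrees at most 2 and 4, listing coefficients from the highest degree down. Write $\mathbf p$ for the coefficient vector of $p$, and $[U]$ for the degree-4 coefficient of $U$. Then

$$\mathbf p'\mathbf y_t=\omega_tp(t),\qquad \mathbf u'\mathbf a=[U],\qquad \mathbf u'\mathbf c_s=U(s)-[U].$$

Let $t_0$ be the argument of the instruction of $v$, with $t_0=0$ for $\mathsf{start}$, $\mathsf{accept}$ and $\mathsf{reject}$. Set

$$p_v(t)=-\rho_v\cdot\begin{cases}4(t-t_0)^2+1&\text{if $v$ designates no memory switch,}\\ (t-t_0)^2&\text{if it designates one,}\\ (t-t_0)(t-t_0-1)&\text{if it designates two.}\end{cases}$$

This gives (d), and (b) for memory switches. Put $\kappa_v=\mathbf p_v'\boldsymbol\delta_v$ and $\Lambda=2+2\max_{v,w}|\mathbf p_v'\boldsymbol\delta_w|$.

Suppose $v\ne\mathsf{start}$. Let $r$ be its designated token, taking $r=0$ for $\mathsf{accept}$ and $r=-2$ for $\mathsf{reject}$. Let $q$ be the only element of $Q_v\setminus\{r\}$. Set

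$$U_v(s)=-\kappa_v-(\Lambda+\kappa_v)(s-q)^2(s-r)^2-\Lambda\frac{(s-q)^2}{(r-q)^2}.$$

Then $\mathbf u_v'\mathbf a=-\Lambda-\kappa_v$, $\mathbf u_v'\mathbf c_q=\Lambda$ and $\mathbf u_v'\mathbf c_r=0$. For every other even $s$,

$$\mathbf u_v'\mathbf c_s\le\Lambda-16(\Lambda+\kappa_v)\le-\Lambda .$$

This gives (c), and (b) for tokens. For (a), write

$$\mathbf u_v'\mathbf P_w=\Big(-\Lambda+\sum_{s\in Q_w}\mathbf u_v'\mathbf c_s\Big)+\mathbf p_v'(\boldsymbol\delta_w-\boldsymbol\delta_v).$$

The second term is at most $\Lambda-2$. The first is zero if $Q_w$ is $\{q\}$ or $\{q,r\}$, and is at most $-\Lambda$ otherwise. So only nodes with these two token sets remain to be checked. They are $v$, the out-neighbors of $v$, and, if $v$ is the add node of a twin, the add node of the other twin.

For $v$ and its out-neighbors the second term vanishes, because $p_v$ vanishes at the designated memory switches. For twins, $\boldsymbol\delta_w-\boldsymbol\delta_v=\pm(\mathbf y_{4j+3}-\mathbf y_{4j+2})$. The second term is then $-5+3$ if $v$ belongs to $\mathsf{off}(4j+2)$, and $-15+1$ if it belongs to $\mathsf{off}(4j+3)$. This proves (a).

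For $v=\mathsf{start}$, with designated token $r$, set $U_v(s)=-\Lambda(s-r)^2$. Then $\mathbf u_v'\mathbf a=\mathbf u_v'\mathbf c_r=0$, and $\mathbf u_v'\mathbf c_s\le-4\Lambda$ for every other even $s$. The nodes with $Q_w\subseteq\{r\}$ are $v$ and its out-neighbor, and both have $\boldsymbol\delta_w=\mathbf 0$. Claims (a)–(c) follow. ∎

Lemma 5.1 leaves a tie along each arc. We use the ninth coordinate to break all these ties in the forward direction.

We also introduce a *reset* node $*$, which lies outside the graph and will erase the random initialization. It has $\rho_*=-1$ and $\mathbf P_*=-\mathbf a$, and it designates every switch. Let $V_*=V\cup\{*\}$ and $\mathbf d=(\mathbf c_0,0)\in\mathbb Z^9$.

**Lemma 5.2** *For a clocked program there are switch vectors $\mathbf x_i=(\bar{\mathbf x}_i,h_i)\in\mathbb Z^9$ and linear functions $g_v(\bar{\mathbf x},h)=\mathbf n_v'\bar{\mathbf x}+h$, $v\in V_*$, such that:*

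*(a) $\mathbf n_w'\mathbf P_w\ge\mathbf n_v'\mathbf P_w+1$ for all distinct $v,w\in V_*$;*

*(b) $\rho_vg_v(\mathbf x_i)>0$ if $i\in J_v$, and $\rho_vg_v(\mathbf x_i)<0$ if $i$ is locked at $v$;*

*(c) $g_{\mathsf{accept}}(\mathbf d)=1$, $g_*(\mathbf d)=0$, and $g_v(\mathbf d)<0$ for all other $v$;*

*(d) $\rho_vn_{v,1}\le-1$.*

*Proof.* For $j<n$, give memory switch $4j+1$ the height $3|V|2^j$. All other heights $h_i$ are zero. Define the *gain* of an arc by $\gamma_{vw}=\rho_v\sum_{i\in X_{vw}}h_i$. A passage through an increment that ends by writing 1 to variable $j$ has total gain

$$3|V|\Big(2^j-\sum_{i<j}2^i\Big)=3|V|.$$

Blocks outside the increments have zero gain. Hence every directed cycle has gain at least $3|V|$, and the sum of $3-\gamma_{vw}$ over any simple cycle is at most zero. Let $\pi_w$ be the largest such sum over walks ending at $w$, including the empty walk. It is finite, and on every arc

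$$\pi_w\ge\pi_v+3-\gamma_{vw}. \tag{6}$$

For $v\in V$, let $\boldsymbol\eta_v$ be a basic solution of

$$\boldsymbol\eta_v'\mathbf P_v=\pi_v,\qquad \boldsymbol\eta_v'\bar{\mathbf x}_i=\rho_v-h_i\quad(i\in J_v),$$

with the additional equation $\boldsymbol\eta_v'\mathbf c_0=1$ when $v=\mathsf{accept}$.

These equations are linearly independent. In the notation of Lemma 5.1, the last two coordinates of $\mathbf P_v$ are $(q,1)$ or $(q+r,2)$, while those of $\mathbf c_r$ are $(r,1)$, and $q\ne r$. For $\mathsf{start}$, the vectors $\mathbf P_v=\mathbf a$ and $\mathbf c_r$ are also independent in their last five coordinates. The at most two designated memory vectors vanish in those coordinates and are independent of each other.

For the reset node, let $\boldsymbol\eta_*=\mathbf 0$ and $\Lambda_*=1+\max_{v\in V}|\mathbf u_v'\mathbf a|$. Let $\mathbf u_*$ correspond to

$$p_*(t)=t^2-16k^2,\qquad U_*(s)=-\Lambda_*(s^4+1).$$

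Then $u_{*,1}=1$, $\mathbf u_*'\mathbf a=-\Lambda_*$, $\mathbf u_*'\mathbf c_0=0$, and $\mathbf u_*'\bar{\mathbf x}_i\le-1$ for every switch. Consequently, for all $v\in V$,

$$\mathbf u_*'\mathbf P_v\le-1,\qquad \mathbf u_*'\mathbf P_*\ge\mathbf u_v'\mathbf P_*+1 .$$

Let the integer $E$ bound all of $|\boldsymbol\eta_v'\mathbf P_w|$, $|\boldsymbol\eta_v'\bar{\mathbf x}_i+h_i|$, $|\boldsymbol\eta_v'\mathbf c_0|$ and $|\eta_{v,1}|$, for $v,w\in V_*$. Set

$$\mathbf n_v=(2E+1)\mathbf u_v+\boldsymbol\eta_v .$$

If $(v,w)$ is an arc, then Lemma 5.1(a), (5), (6) and $|X_{vw}|\le2$ give

$$\mathbf n_v'\mathbf P_w=\pi_v+|X_{vw}|-\gamma_{vw}\le\pi_w-1=\mathbf n_w'\mathbf P_w-1 .$$

If $v\in V$ and $i\in J_v$, then $g_v(\mathbf x_i)=\rho_v$. The two equalities in (c) hold by construction. In every remaining inequality, the terms in $\mathbf u$ contribute a margin of at least $2E+1$, and the other terms change it by at most $2E$. ∎

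## 6 The data sets

We next choose negative samples so that SVM training returns the functions $g_v$, up to a positive factor and an additive constant. The following lemma certifies the result of training.

**Lemma 6.1** *Suppose that $N_0>\lambda^+N^+/\lambda^-$ negative samples equal $\mathbf 0$. Let $S=S_l$ be nonempty, and suppose that*

$$\sum_{i\in S}\mathbf x_i^+=\mathbf b+\sum_j\theta_j\mathbf x_j^-,\qquad\theta_j\ge0,\qquad\theta:=\sum_j\theta_j<\min\{1,\lambda^-/\lambda^+\},$$

*where $j$ ranges over the nonzero negative samples. Assume that $\mathbf b'\mathbf x_j^-\le0$ for all $j$, with equality when $\theta_j>0$. Assume also that $\lambda^+\mathbf b'\mathbf x_i^+<1$ for $i\in S$ and that $\lambda^+\|\mathbf b\|_1\le T^l$. Then $f(\mathbf x)=\lambda^+\mathbf b'\mathbf x-1$ is the unique optimal classifier for cluster $l$.*

*Proof.* Put $\alpha_j=\lambda^+\theta_j$ for the nonzero negative samples and $\alpha_j=\lambda^+(|S|-\theta)/N_0$ for the zero ones. Every $\alpha_j$ lies in $[0,\lambda^-]$. All negative samples have $f\le-1$, with equality when $\alpha_j>0$, and all samples in $S$ have $f<0$. Therefore

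$$\Big(\lambda^+\mathbf b-\lambda^+\sum_{i\in S}\mathbf x_i^++\sum_j\alpha_j\mathbf x_j^-,\ \ -\lambda^+|S|+\sum_j\alpha_j\Big)=\mathbf 0$$

is a subgradient of $F_S$ at the feasible point $f$, so $f$ is optimal.

The quadratic term makes the optimal $\boldsymbol\beta$ unique. For this $\boldsymbol\beta$, the left derivative of $F_S$ in $\beta_0$ at $-1$ is $-\lambda^+|S|<0$. The right derivative is at least $\lambda^-N_0-\lambda^+|S|>0$. So the intercept is unique as well. ∎

By permuting features and padding with zeros, we may assume $D=9$ and $1\in\mathcal C$. We call the first eight coordinates of a vector its *horizontal part*, and write $\mathbf e_1,\mathbf e_2,\dots$ for the unit vectors.

Fix a clocked program with $N_s$ switches, and integers $B\ge L$ and $M\ge1$. We first describe the data in *raw coordinates*, with constants specified below. The positive samples are:

- the $N_s$ switches $\mathbf x_i$;
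- one *anchor* $\mathbf x_A=(\mathbf a,H)$, which marks the active cluster;
- $M$ copies of the *payload* $\mathbf x_P=K_1\mathbf d-\mathbf e_9$, which makes acceptance visible in the objective;
- $B$ copies of the *ballast* $\mathbf x_B=K_2(\mathbf P_*,-\mathbf n_*'\mathbf P_*)-\mathbf e_9$, which triggers the reset and keeps the other classifiers constant.

Thus $N^+=N_s+1+M+B$. Let $\mathcal Z$ consist of:

- for each $v\in V_*$, the 16 points on the hyperplane $g_v=0$ with horizontal parts $\mathbf P_v\pm\mu\mathbf e_1,\dots,\mathbf P_v\pm\mu\mathbf e_8$;
- the point $\mathbf x_B$, and the points $\mathbf x_B+N^+\mathbf x$ where $\mathbf x$ is a switch or the payload.

The negative samples are $\lfloor\lambda^+N^+/\lambda^-\rfloor+1$ copies of $\mathbf 0$ and, for each $\mathbf z\in\mathcal Z$, one multiple of $\mathbf z$. The multiplier is $K_3$ times the least common denominator of the coordinates of $\mathbf z$.

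The actual data are obtained by applying $\Psi(\bar{\mathbf x},h)=(\bar{\mathbf x},h/\Gamma)$ and then translating by $-K_4\mathbf e_1$. With $\mathbf b_v=(\mathbf n_v,\Gamma)$ we have $\mathbf b_v'\Psi\mathbf x=g_v(\mathbf x)$.

The constants are chosen in the following order. Each of $W,\Gamma,K_1,\dots,K_4$ is the least positive integer with the stated properties for all $v\in V_*$.

1. $W$ bounds $\|\mathbf n_v\|_1$, and bounds $|g_v(\mathbf x_i)|$ for every switch. Set $\mu=1/(2W)$ and $H=2N^+W$.
2. $\Gamma$ is a power of two with $\Gamma^2>\max\{4\lambda^+H^2,\,8HW^2\}$ and $\Gamma\ge4\lambda^+H/\min_lT^l$.
3. $K_1\ge1+8\Gamma^2/(\lambda^+H)$.
4. $K_2\ge N^+g_v(\mathbf x)$ whenever $\mathbf x$ is a switch or the payload. Also, $K_2\mu/2$ is at least the sum of the $\ell_1$-norms of the horizontal parts of all non-ballast positive samples.
5. $K_3>N^+K_2\max\{1,\lambda^+/\lambda^-\}$.
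6. $K_4>\|\Psi\mathbf x\|\,\|\mathbf b_v\|$ for every positive sample $\mathbf x$.

Since $|V|=O(N_s)$, we have $N=O(N^+)$. Every numerator and denominator in Secs. 5 and 6 is bounded by a fixed polynomial in $2^nN^+$, and the raw samples are integer vectors. So the data have precision $O(n+\log N^+)$ and can be computed in time polynomial in $N^+$.

**Theorem 6.2** *Suppose that the program halts after visiting $\nu$ nodes, counted with repetition, and that every cluster initially contains a ballast sample. Then ACC performs at least $\nu+1$ iterations, and the value in each of the first $\nu+1$ exceeds $\lambda^+N^+$. If the program rejects, ACC stops at iteration $\nu+1$. If it accepts, the final value is at most $2\lambda^+(N^+-M)$.*

*Proof.* The intercept is not regularized, so translating the data changes neither the optimal $\boldsymbol\beta^l$ nor the scores of the samples. We may therefore apply Lemma 6.1 before the translation. We write all scores in raw coordinates.

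*Signs.* Lemma 5.2(a) gives $g_v(\mathbf x_B)\le-K_2-1$ for $v\in V$. Also $g_*(\mathbf x_B)=g_*(\mathbf x_P)=-1$, and $g_*$ is negative on the switches. By the choice of $K_2$, every $g_v$ is negative on the second family of points in $\mathcal Z$. If $\mathbf z$ is one of the 16 points of a node $w\ne v$, then

$$g_v(\mathbf z)=g_v(\mathbf z)-g_w(\mathbf z)\le-1+2W\mu=0 .$$

So every $g_v$ is nonpositive on all negative samples. Moreover, every $g_v$ is positive on the anchor and negative on the ballast, and only $g_{\mathsf{accept}}$ is nonnegative on the payload.

*Idle clusters.* Call a cluster *idle* if it contains $j\ge1$ ballast samples and does not contain the anchor. If its other members form the set $Y$, its sum is

$$\Big(j-\frac{|Y|}{N^+}\Big)\mathbf x_B+\frac1{N^+}\sum_{\mathbf x\in Y}(\mathbf x_B+N^+\mathbf x).$$

This is a nonnegative combination of negative samples, with total coefficient at most $N^+/K_3$. By Lemma 6.1 with $\mathbf b=\mathbf 0$, the classifier of an idle cluster is $f\equiv-1$.

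*The active cluster.* The active cluster is the one containing the anchor. Let $\mathbf m$ be the sum of its members. We say that it is in state $*$ if it contains $j\ge1$ ballast samples. It is in state $v\in V$ if its other members are all switches and the horizontal part of $\mathbf m$ is $\mathbf P_v$.

Let the state be $v\in V_*$. Put $\sigma=jK_2$ if $v=*$, and $\sigma=1$ otherwise. In both cases the horizontal part of $\mathbf m/\sigma$ is within $\ell_1$-distance $\mu/2$ of $\mathbf P_v$. We have $|g_v(\mathbf x_A)-H|\le W$, and $|g_v|\le W$ on every other member. Hence $H/2\le g_v(\mathbf m)\le2H$, and $g_v\le2H$ on each member. Since $\Gamma\ge W$,

$$\tau:=\frac{g_v(\mathbf m)}{\|\mathbf b_v\|^2}\in\Big[\frac H{4\Gamma^2},\ \frac{2H}{\Gamma^2}\Big]. \tag{7}$$

The point $\tilde{\mathbf m}=\mathbf m-\tau(\mathbf n_v,\Gamma^2)$ satisfies $g_v(\tilde{\mathbf m})=0$. Because $\tau\|\mathbf n_v\|_1\le2HW/\Gamma^2<\mu/2$, the horizontal part of $\tilde{\mathbf m}/\sigma$ is within $\ell_1$-distance $\mu$ of $\mathbf P_v$. So $\tilde{\mathbf m}/\sigma$ is a convex combination of the 16 points of $v$.

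It follows that $\Psi\mathbf m=\tau\mathbf b_v+\Psi\tilde{\mathbf m}$ is a decomposition of the form required in Lemma 6.1, with $\mathbf b=\tau\mathbf b_v$ and $\theta\le\sigma/K_3\le N^+K_2/K_3$. The last two hypotheses of that lemma also hold, since for each member $\mathbf x$,

$$\lambda^+\tau g_v(\mathbf x)\le\frac{4\lambda^+H^2}{\Gamma^2}<1,\qquad\lambda^+\tau\|\mathbf b_v\|_1\le\frac{4\lambda^+H}{\Gamma}\le T^l .$$

The active classifier is therefore

$$f(\mathbf x)=-1+\lambda^+\tau g_v(\mathbf x), \tag{8}$$

and it is negative on all members of its cluster.

*Re-clustering.* Suppose the active cluster is in state $v$ and all others are idle. The projection of any sample for an idle cluster is zero. Its projection for the active cluster is

$$\lambda^+\tau\big((\Psi\mathbf x)_{\mathcal C}'\,\mathbf b_{v,\mathcal C}-K_4n_{v,1}\big),$$

which has sign $\rho_v$ by Lemma 5.2(d) and the choice of $K_4$. Together with (2) and (8), this determines all moves.

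- If $\rho_v=1$, exactly the idle samples with $g_v\ge0$ move, and they join the active cluster.
- If $\rho_v=-1$, exactly the active samples with $g_v\le0$ move, and they join idle clusters.

In particular, the anchor does not move and no ballast leaves an idle cluster. So idle clusters remain idle.

*The run.* Initially the active cluster is in state $*$ and all others are idle. The first iteration removes everything but the anchor from the active cluster, which leaves it in state $\mathsf{start}$.

In a non-halting state $v\in V$, Lemma 5.2(b) shows that re-clustering turns the designated switches on or off, according to $\rho_v$, and moves nothing else. By (5), the next state is the next node of the program. By induction, the states in iterations $2,\dots,\nu+1$ are the nodes that the program visits.

In the first $\nu+1$ iterations, every positive sample has a negative score in its own cluster, so the value exceeds $\lambda^+N^+$. In each of the first $\nu$, some sample moves, and every moving sample strictly increases its score and thus strictly lowers its hinge loss. Hence the value strictly decreases, and ACC does not stop early.

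In state $\mathsf{reject}$, no sample moves and ACC stops. In state $\mathsf{accept}$, the $M$ payload samples move. By (7) and the choice of $K_1$, their score rises from $-1$ to

$$-1+\lambda^+\tau(K_1-1)\ge1 .$$

The objective falls by $2\lambda^+M$. By (3), the next value, and every later one, is at most $2\lambda^+(N^+-M)$. ∎

From now on take $B=L(N_s+L)$. Under random initialization, the probability that some cluster receives no ballast is at most

$$L(1-1/L)^B\le Le^{-N_s-L}\le2^{-N_s}. \tag{9}$$

Write $n_0=N^+-M=\Theta(N_s)$.

*Proof of Theorem 4.2.* Take the program that sets $n$ counter variables to 0 and repeats a single increment until the counter overflows into $\mathsf{accept}$. It is clocked, has $n\le N_s=O(n)$, and visits more than $2^n$ nodes. Let $M=\lceil2R\rceil n_0$. The data set has $O(n)$ samples and precision $O(n)$, and $\lambda^+N^+\ge R\cdot2\lambda^+n_0$. The claim follows from Thm. 6.2 and (9). ∎

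*Proof of Theorem 4.3.* Each iteration can be computed in polynomial time from the data and the current assignment. Only that assignment and the previous value need to be stored, so the decision problem is in PSPACE.

For hardness, fix a language in PSPACE. It is decided by a deterministic Turing machine with tape alphabet $\{0,1\}$ that, on a suitably encoded input, uses polynomially many cells and halts in fewer than $2^n$ steps, with $n$ polynomial in the input length.

Use $n$ counter variables, initially 0, and one variable for each tape cell. For each pair consisting of a non-halting state and a head position, create a block that performs the machine's transition. Precede every such block by its own increment. Halting transitions lead to $\mathsf{accept}$ or $\mathsf{reject}$, and moves off the tape, which never occur, lead to $\mathsf{reject}$. This program is clocked and has polynomial size. Its counter never overflows, so it accepts exactly when the machine does.

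Let $M=n_0^{\lceil2/\epsilon\rceil}$, and choose an initial assignment with ballast in every cluster. By Thm. 6.2, the final value exceeds $\lambda^+N^+$ on rejection and is at most $2\lambda^+n_0\le\lambda^+N^+$ on acceptance. The threshold $\lambda^+N^+$ gives PSPACE-hardness of the decision problem.

Under random initialization, (3) and (9) show that, for all large inputs, the expected final value is at least $\lambda^+N^+/2$ on rejection and at most $3\lambda^+n_0$ on acceptance. With either kind of initialization, the two cases therefore differ by a factor of at least

$$\frac{N^+}{6n_0}\ge\frac16(N^+)^{1-\epsilon/2}.$$

Since $N=O(N^+)$, this exceeds $N^{1-\epsilon}$ for all large inputs. ∎

## 7 Conclusions

The guard that makes ACC converge also allows its cluster assignment to store information. With two clusters and nine features, this is enough for ACC to simulate polynomial-space computation from a random start. Its worst-case number of iterations is $2^{\Theta(\min\{N,b\})}$ for precision $b\ge\log_2N$, and its final value is PSPACE-hard to approximate, although the global optimum can be computed in polynomial time. Re-clustering by the full score restores a polynomial bound, at the cost of giving up the separate set of diagnostic features.

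These are worst-case results and do not describe typical health records. Our data sets are far from centered, and they use high precision, which Thm. 4.1(c) shows to be necessary. We have not determined whether centering the data helps, or the least dimension in which the lower bounds hold.
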